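\documentclass[10pt,notitlepage,nofootinbib,aps,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,braket}
\usepackage{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\C}{\mathds{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SEP}{\mathrm{SEP}}

\begin{document}

\title{The price of universal entanglement distillation under non-entangling operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lami, Regula, and Takagi proved that non-entangling operations can distil entanglement at the optimal asymptotic rate without any knowledge of the input state. Here we determine how far this statement can be improved. Given $n$ copies of a $d\times d$ state and a fixed error $\e\in(0,1)$, the best universal protocol loses $\big(\frac12+o(1)\big)\,d^4\log(n/d^4)$ ebits in the worst case, compared with a protocol of the same error that knows the state, as $d$ and $n/d^4$ both diverge. We also determine the loss for every $n$ and $d\geq2$, up to absolute constant factors and an additive term depending only on $\e$. In particular, there is a family of states that yield one exact ebit per copy when known, but on which every universal protocol has vanishing rate for $1\ll n\ll d^4$. Universality can therefore take as many copies as full tomography. The sharp lower bound rests on a convex set of entangled states of dimension $(1-o(1))\,d^4$, all of which have the same closest separable state for any number of copies.
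\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Universal distillation and its cost}

Entanglement distillation converts $n$ copies of a noisy $d\times d$ state $\rho$ into ebits. In the framework of Brand\~ao and Plenio~\cite{BP-reversible,BP-Stein}, where all non-entangling (NE) channels are allowed, this task is equivalent to testing $\rho^{\otimes n}$ against all separable states. By the generalised quantum Stein's lemma~\cite{HY,GQSL}, its optimal rate is the regularised relative entropy of entanglement $D^\infty(\rho\|\SEP)$.

Lami, Regula, and Takagi~\cite{LRT} extended the lemma to a null hypothesis made of copies of an unknown state, and deduced that the same rate is attained by a protocol that is never told $\rho$. Their result has since been extended to more general alternative hypotheses~\cite{GLHL} and to correlated sources~\cite{BL}, and it has an analogue under local operations and classical communication (LOCC)~\cite{TMGL,TWMAH}. These theorems say that, in fixed dimension, ignorance of the state costs $o(n)$ ebits.

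Some finer results are available. The quasi-concavity argument of~\cite{LRT} bounds the cost by $O(d^4\log n)$ if the error is allowed to increase slightly. Logarithmic overheads are known for pure states~\cite{MH} and relative to the hashing bound~\cite{RGLEL}, while finite-blocklength characterisations and error exponents are studied in~\cite{LLF}. In the converse direction, Leone et al.~\cite{LREJ} and Utsumi et al.~\cite{URTL} showed that universal LOCC protocols can fail badly when $n$ is polynomial in $\log d$. They use ensembles that cannot be told apart from weakly entangled ones. To our knowledge, no lower bound has reached the scale $d^4$ set by the number of parameters of a mixed state.

For data compression the corresponding question has a classic answer: each unknown real parameter costs $\frac12\log n$ bits, for classical~\cite{Rissanen,CB} and quantum~\cite{Hayashi-redundancy} sources alike. It is not evident that this law should carry over to entanglement. If each candidate state has its own closest separable state, the tests for different candidates are fooled by different alternatives, and one may hope to merge them cheaply. Moreover, a logarithmic loss is a third-order term in an expansion whose first-order term, $D^\infty(\rho\|\SEP)$, we cannot evaluate for general states.

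\subsection*{Summary of results}

Let $\Delta_n^\e(d)$ be the worst-case number of ebits that the best universal NE protocol loses against state-aware NE protocols, both having error $\e$; see Eq.~\eqref{eq:price}. Logarithms are to base $2$. Our first result is that the law of data compression does carry over, with essentially all $d^4$ parameters contributing. For fixed $\e\in(0,1)$,
\begin{equation}
\Delta_n^\e(d)=\Big(\frac12+o(1)\Big)\,d^4\log\frac{n}{d^4}\qquad\text{as } d\to\infty \text{ and } \frac{n}{d^4}\to\infty .
\end{equation}
The upper bound holds for every resource theory of dimension $d^2$ that obeys the Brand\~ao--Plenio axioms, up to an additive term set by its full-rank free state. In this sense entanglement is as hard to distil universally as any resource can be.

Our second result covers all $n\geq 1$ and $d\geq2$. Up to absolute constant factors and an additive term depending only on $\e$, the loss equals $\ell(n,d^4)$, where
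\begin{equation}
\ell(a,b)\coloneqq a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big).
\end{equation}
Below $d^4$ copies the loss can be the entire rate. We exhibit states that give $n$ exact ebits when known, but only $O(1+n^2/d^4)$ ebits, at fixed error, when unknown. The threshold $d^4$ is also the number of copies needed for full tomography at constant accuracy~\cite{Haah,OW}. Thus, although the tomographic step in the protocol of~\cite{LRT} can be avoided, a number of copies of that order cannot.

The lower bounds hold even for protocols that are told in advance which hard family the state comes from and how many ebits to aim for. The benchmark is always the state-aware NE yield; we make no claim about the loss relative to the state-aware LOCC yield.

\section*{Composite hypothesis testing at finite blocklength}

Let $\HH$ be a finite-dimensional Hilbert space, and let $\cS=(\cS_n)_n$ be a sequence of sets of states on $\HH^{\otimes n}$. We assume the Brand\~ao--Plenio axioms~\cite{BP-Stein}. That is, each $\cS_n$ is convex and closed, the family is closed under partial traces, tensor products and permutations, and $\cS_1$ contains a state $\tau\geq c_\tau\id$ with $c_\tau>0$. Our main example is $\HH=\C^d\otimes\C^d$ with $\cS=\SEP$, for which $c_\tau=d^{-2}$.

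A test is an operator $0\leq T\leq\id$. For $G\geq0$ on $\HH^{\otimes n}$, set $h(G)\coloneqq\max_{\omega\in\cS_n}\Tr\omega G$. For a non-empty set $\RR$ of states on $\HH$, define
\begin{equation}
Y_n^\e(\RR)\coloneqq-\log\min\big\{h(T):\ 0\leq T\leq\id,\ \ \Tr\rho^{\otimes n}T\geq1-\e\ \ \forall\,\rho\in\RR\big\},
\end{equation}
and write $Y_n^\e(\rho)$ if $\RR=\{\rho\}$. Theorem~1 of~\cite{LRT} states that $\frac1nY_n^\e(\RR)\to\inf_{\rho\in\RR}D^\infty(\rho\|\cS)$.

For $\cS=\SEP$ this quantity is a distillation yield~\cite{BP-reversible,BD,LRT}. Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M\geq2$. A single NE channel maps $\rho^{\otimes n}$ to a state of overlap at least $1-\e$ with $\Phi_M$, for all $\rho\in\RR$, if and only if $\log M\leq Y_n^\e(\RR)$. Indeed, such a channel $\Lambda$ gives the test $T=\Lambda^\dag(\Phi_M)$, with $h(T)\leq1/M$. Conversely, given such a test, prepare $\Phi_M$ if it accepts and $(\id-\Phi_M)/(M^2-1)$ otherwise. This channel is NE because isotropic states of overlap at most $1/M$ with $\Phi_M$ are separable~\cite{HH}.

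We define the \textbf{\emph{price of universality}} as
\begin{equation}\label{eq:price}
\Delta_n^\e(\cS)\coloneqq\sup_{\RR}\Big\{\inf_{\rho\in\RR}Y_n^\e(\rho)-Y_n^\e(\RR)\Big\}\geq0 ,
\end{equation}
and write $\Delta_n^\e(d)$ in the case of separable states on $\C^d\otimes\C^d$.

One may prefer protocols that receive no promise $\RR$ and announce their own yield. Such a protocol is an NE channel with branches $\Lambda_j$, $j\geq0$, where $\Lambda_j$ outputs the label $j$ to both parties together with $j$ pairs of qubits. Say that it \emph{delivers} $y$ ebits from $\rho$ if $\sum_{j\geq y}\Tr\Phi_2^{\otimes j}\Lambda_j(\rho^{\otimes n})\geq1-\e$. If one protocol delivers $Y_n^\e(\rho)-\Delta'$ ebits from every $\rho$, then discarding the surplus pairs shows that $\Delta'\geq\Delta_n^\e(d)$. Our lower bounds therefore apply to this model. Remark~\ref{rem:variable} shows that our upper bound does too, with one extra logarithmic term.

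\section*{Main result \#1:\\ the sharp price of universality}

\begin{tcolorbox}
\begin{thm}\label{thm:sharp}
For all $\e\in(0,1)$ and $\zeta>0$ there is a constant $C_{\e,\zeta}$ such that
\begin{equation}
\Big(\frac12-\zeta\Big)\,d^4\log\frac n{d^4}\ \leq\ \Delta_n^\e(d)\ \leq\ \Big(\frac12+\zeta\Big)\,d^4\log\frac n{d^4}
\end{equation}
whenever $d\geq C_{\e,\zeta}$ and $n\geq C_{\e,\zeta}\,d^4$. The same holds if separable states are replaced by states with positive partial transpose (PPT).
\end{thm}
\end{tcolorbox}

Dividing by $n$ and inverting gives the copy complexity of universality. For fixed $\e$, the least $n_0$ such that the loss is at most $\delta$ ebits per copy for all $n\geq n_0$ is
\begin{equation}
n_0=\Big(\frac12+o(1)\Big)\,\frac{d^4}{\delta}\log\frac1\delta\qquad\text{as } d\to\infty \text{ and } \delta\to0 .
\end{equation}

We outline the proof here and give it in full in the Appendix. For the lower bound we need many states that compete with one and the same separable state $\sigma$, and whose yields we can evaluate to logarithmic accuracy. We start from the additivity criterion of Rains~\cite{Rains}. Suppose that a state has the form $\rho=\sigma L$, where $L$ commutes with $\sigma$ and its partial transpose satisfies $\|L^\Gamma\|_\infty\leq1$. Then $\sigma^{\otimes n}$ is a closest separable state to $\rho^{\otimes n}$ for every $n$.

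The criterion looks very restrictive. Commutation forces $L$ to respect the eigenspaces of $\sigma$, and normalisation forces $L^\Gamma$ to act as the identity on the support of $\sigma^\Gamma$. Our key observation is that both constraints are almost void if $\sigma$ has one eigenspace of nearly full dimension while $\sigma^\Gamma$ has very small rank. Tensor powers of the isotropic state on the boundary of the separable set have both properties. This leaves $(1-o(1))\,d^4$ free parameters in $L$.

Among the resulting states, roughly $(n/d^4)^{d^4/2}$ can be told apart with $n$ copies. A test that accepts all of them must then collect their type II errors against $\sigma^{\otimes n}$ additively. This last step follows the pattern of Rissanen's packing argument~\cite{Rissanen}.

Two issues arise in the matching upper bound. First, the Carath\'eodory argument of~\cite{LRT} costs the logarithm of the dimension of the space of permutation-invariant operators, which is twice what we can afford.\footnote{In the notation of Appendix~\ref{app:upper}, this dimension is $\sum_\lambda(\dim\mathcal U_\lambda)^2$. The estimate given for it in~\cite{LRT} omits the square. This has no effect on the theorems there, but the factor of $2$ matters here.} A determinant maximisation recovers the factor of $2$. Second, merging tests increases the error slightly, and we have no second-order expansion with which to control the effect of this on the yield. We repair the error by averaging the test over a single randomly chosen copy.

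\section*{Main result \#2:\\ the price at every blocklength}

Theorem~\ref{thm:sharp} concerns a regime in which the loss per copy is small. To see what happens with fewer copies, or in small dimension, we use private states~\cite{HHHO} with an unknown twisting. Random private states were previously studied in the context of key repeaters~\cite{CFL}.

\begin{tcolorbox}
\begin{thm}\label{thm:all}
There are absolute constants $c,C>0$ such that the following holds for all $n\geq1$, $d\geq2$ and $\e\in(0,1)$.

\textup{(a)} For each integer $2\leq k\leq d$ there is a set $\RR$ of $d\times d$ states, depending only on $d$ and $k$, such that every $\rho\in\RR$ has $D^\infty(\rho\|\SEP)=\log k$ and admits an NE channel that maps $\rho^{\otimes n}$ exactly to $\Phi_k^{\otimes n}$, whereas
\begin{equation}\label{eq:few}
Y_n^\e(\RR)\leq C\,\frac{k^4n^2}{d^4}+2\log\frac1{1-\e}\,.
\end{equation}

\textup{(b)} The price of universality satisfies
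\begin{equation}
c\,\ell(n,d^4)-2\log\frac1{1-\e}\ \leq\ \Delta_n^\e(d)\ \leq\ C\,\ell(n,d^4)+\log\frac1\e\,.
\end{equation}
\end{thm}
\end{tcolorbox}

For the set in~(a) with $k=2$, the limit in the composite Stein's lemma of~\cite{LRT} is $1$, and each individual state attains it from the first copy. Yet $\frac1nY_n^\e(\RR)\to0$ whenever $1\ll n\ll d^4$. The argument does not need the ensemble to be indistinguishable from a separable one: the right-hand side of~\eqref{eq:few} may diverge, as long as it is $o(n)$.

\begin{proof}
Throughout the paper, $c_i$ and $C_i$ denote positive absolute constants.

(a) Let $s\coloneqq\lfloor d/k\rfloor$ and $r\coloneqq s^2$, and embed $\C^k\otimes\C^s$ into each party's space. For a tuple $U=(U_1,\ldots,U_k)$ of unitaries on the joint system $\C^s\otimes\C^s$, define the projectors
\begin{equation}
\Pi_U\coloneqq\frac1k\sum_{i,j}\ket{ii}\!\bra{jj}\otimes U_iU_j^\dag\ \leq\ W\coloneqq\sum_i\ket{ii}\!\bra{ii}\otimes\id ,
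\end{equation}
of ranks $r$ and $kr$. Let $\RR$ consist of all states $\rho_U\coloneqq\Pi_U/r$. The state $\sigma\coloneqq W/(kr)$ is separable.

We first recall the privacy test bound~\cite{HHHO,WTB}. For vectors $a=\sum_i\ket i\otimes a_i$ and $b=\sum_i\ket i\otimes b_i$ of norm at most one,
\begin{equation}
\braket{a\otimes b|\Pi_U|a\otimes b}=\frac1k\Big\|\sum_iU_i^\dag(a_i\otimes b_i)\Big\|^2\leq\frac1k\Big(\sum_i\|a_i\|\,\|b_i\|\Big)^2\leq\frac1k\,.
\end{equation}
The projector $\Pi_U^{\otimes n}$ has the same form with $k^n$ in place of $k$, so $h(\Pi_U^{\otimes n})\leq k^{-n}$. It accepts $\rho_U^{\otimes n}$ with certainty. This gives the exact conversion, and $D^\infty(\rho_U\|\SEP)\geq\log k$ by data processing. Equality holds because $\rho_U\leq k\sigma$.

Now let $T$ accept every $\rho_U^{\otimes n}$ with probability at least $1-\e$. Put $\Omega\coloneqq\E\,\rho_U^{\otimes n}$, with $U_1,\ldots,U_k$ independent and Haar random, and $T'\coloneqq W^{\otimes n}TW^{\otimes n}$. By the Cauchy--Schwarz inequality and $T'^2\leq T'$,
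\begin{equation}
(1-\e)^2\leq(\Tr T'\Omega)^2\leq\Tr T'\,\Tr\Omega^2=(kr)^n\Tr[\sigma^{\otimes n}T]\,\Tr\Omega^2\leq h(T)\,(kr)^n\Tr\Omega^2 .
\end{equation}
A direct calculation gives $kr\Tr\rho_U\rho_V=\big\|\sum_iV_i^\dag U_i\big\|_2^2/(kr)$. By invariance of the Haar measure,
\begin{equation}\label{eq:moment}
Y_n^\e(\RR)\leq\log\E f^{2n}+2\log\frac1{1-\e}\,,\qquad f(U)\coloneqq\frac{\|U_1+\cdots+U_k\|_2}{\sqrt{kr}}\,.
\end{equation}
We have $\E f\leq(\E f^2)^{1/2}=1$. Also, $f$ is $r^{-1/2}$-Lipschitz for the metric $\big(\sum_i\|U_i-U_i'\|_2^2\big)^{1/2}$. By~\cite[Corollary~17]{Meckes}, a $\kappa$-Lipschitz function on $\mathrm U(r)^k$ deviates from its mean by more than $t$ with probability at most $2e^{-c_1rt^2/\kappa^2}$. Hence $f-\E f$ is sub-Gaussian with variance parameter $O(r^{-2})$, and
\begin{equation}
\E f^{2n}\leq\E\,e^{2n(f-1)}\leq\E\,e^{2n(f-\E f)}\leq e^{C_1n^2/r^2}.
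\end{equation}
Since $r\geq d^2/(4k^2)$, this proves~\eqref{eq:few}.

(b) We will use the elementary estimates
\begin{equation}\label{eq:ell}
\max\{a,\log(1+b)\}\leq a\log\Big(1+\frac ba\Big)\leq\ell(a,b)=\ell(b,a)\leq a\log\Big(1+\frac ba\Big)+a\log e\qquad(1\leq a\leq b).
\end{equation}
They show that $\min\{\sqrt n,d^2\}$ and $\log(2nd^2)$ are both $O(\ell(n,d^4))$. The upper bound therefore follows from Proposition~\ref{prop:upper} in the Appendix.

For the lower bound, write $\widetilde\Delta\coloneqq\Delta_n^\e(d)+2\log\frac1{1-\e}$, and first take $k=2$. Let $\theta_1,\ldots,\theta_r\in[-\pi,\pi]$ be the eigenphases of the Haar unitary $U_1^\dag U_2$. Then
\begin{equation}
Z\coloneqq\frac{f^2}{2}=1-\frac1r\sum_j\sin^2\frac{\theta_j}2\leq\exp\Big(-\frac{\|\theta\|^2}{\pi^2r}\Big).
\end{equation}
Since $Y_n^\e(\rho_U)\geq n$, Eq.~\eqref{eq:moment} gives $\widetilde\Delta\geq g(n)$, where $g(t)\coloneqq-\log\E Z^t$. For $t>0$,
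\begin{equation}
\E Z^t\overset{\text{(i)}}\leq\frac1{r!\,(2\pi)^r}\int_{\mathds R^r}\prod_{j<l}(\theta_j-\theta_l)^2\,e^{-t\|\theta\|^2/(\pi^2r)}\,\mathrm d\theta
\overset{\text{(ii)}}=\frac{\prod_{j=1}^{r-1}j!}{(2\pi)^{r/2}}\Big(\frac{\pi^2r}{2t}\Big)^{r^2/2}
\overset{\text{(iii)}}\leq\Big(\frac{5r^2}t\Big)^{r^2/2}.
\end{equation}
Step~(i) is Weyl's integration formula with $|e^{i\theta_j}-e^{i\theta_l}|\leq|\theta_j-\theta_l|$. Step~(ii) is Mehta's integral~\cite{Mehta}, $\int\prod_{j<l}(x_j-x_l)^2e^{-\|x\|^2/2}\,\mathrm dx=(2\pi)^{r/2}\prod_{j=1}^rj!$. Step~(iii) uses $j!\leq r^j$.

Thus $g(t)\geq\frac{r^2}2\log\frac t{5r^2}$, and in particular $g(20r^2)\geq r^2$. The function $g$ is concave by H\"older's inequality and $g(0)=0$, so $g(t)\geq t/20$ for $t\leq20r^2$. As $d^4/81\leq r^2\leq d^4$, the two bounds together give
\begin{equation}\label{eq:k2}
\widetilde\Delta\geq c_2\,d^4\log\Big(1+\frac n{d^4}\Big)\qquad\forall\,n\geq1 .
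\end{equation}
By~\eqref{eq:ell}, this settles the case $n\geq d^4$.

If $n<d^4$, then~\eqref{eq:k2} gives $\widetilde\Delta\geq c_2n$. Part~(a) with $k=\lfloor(d^4/n)^{1/4}\rfloor$ gives in addition
\begin{equation}\label{eq:quarter}
\widetilde\Delta\geq\frac n4\log\frac{d^4}n-(C+1)\,n ,
\end{equation}
where $C$ is the constant in~\eqref{eq:few}. (If $k=1$, the right-hand side is negative and there is nothing to prove.) So both $n$ and $n\log(d^4/n)$ are $O(\widetilde\Delta)$, and by~\eqref{eq:ell} the same is true of $\ell(n,d^4)$.
\end{proof}

The state-aware protocols in this proof make no error at all. The lower bounds of Theorem~\ref{thm:all} therefore survive if only the universal protocol is allowed to err, whereas the constant in Theorem~\ref{thm:sharp} is proved for equal errors. We do not determine the sharp constant for $1\ll n\ll d^4$. There, Eq.~\eqref{eq:quarter} and Proposition~\ref{prop:upper} place the coefficient of $n\log(d^4/n)$ between $\frac14$ and $\frac12$.

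\clearpage
\appendix
\begin{center}\textbf{\large Appendix}\end{center}

Appendix~\ref{app:upper} proves the upper bound used in both theorems. Appendix~\ref{app:family} constructs the hard family for Theorem~\ref{thm:sharp}, whose proof is completed in Appendix~\ref{app:proof}. Throughout, $\e\in(0,1)$ and
\begin{equation*}
\eta\coloneqq\frac{\e}{2n}\,,\qquad\gamma\coloneqq(1-\e)\,\eta\,.
\end{equation*}

\section{One observable for all states}\label{app:upper}

In this section $\cS$ is any family obeying the Brand\~ao--Plenio axioms, and $m\coloneqq\dim\HH\geq2$. The first lemma repairs an excess error of order $1/n$. The variance estimate in its proof is a form of the Efron--Stein inequality~\cite{ES}.

\begin{lemma}[Error repair]\label{lem:repair}
Let $T$ be a test with $\Tr\rho^{\otimes n}T\geq1-\e-\gamma$. Then there is an operator $G\geq0$, permutation invariant if $T$ is, such that
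\begin{equation}
h(G)\leq\frac{h(T)}{c_\tau}\,,\qquad\Tr\Big[\rho^{\otimes n}\frac G{G+\eta}\Big]\geq1-\e\,.
\end{equation}
In particular, $Y_n^\e(\rho)\geq-\log h(T)+\log(c_\tau\eta)$.
\end{lemma}

\begin{proof}
Scaling $T$ down, we may assume that $a\coloneqq\Tr\rho^{\otimes n}T=(1-\e)(1-\eta)$. Define the completely positive maps $\mathcal C_i(X)\coloneqq\id_i\otimes\Tr_i[\rho_iX]$, where the index $i$ refers to the $i$-th copy, and set $G\coloneqq\frac1n\sum_i\mathcal C_i(T)$. Then $\Tr\rho^{\otimes n}G=a$. For $\omega\in\cS_n$, the axioms and $\rho\leq\tau/c_\tau$ give
\begin{equation}
\Tr\omega\,\mathcal C_i(T)=\Tr[(\rho_i\otimes\Tr_i\omega)\,T]\leq c_\tau^{-1}\Tr[(\tau_i\otimes\Tr_i\omega)\,T]\leq c_\tau^{-1}h(T),
\end{equation}
which is the first claim.

Equip the operators on $\HH^{\otimes n}$ with the form $\langle X,X'\rangle\coloneqq\Tr\rho^{\otimes n}X^\dag X'$, and quotient out its null space. The maps $\mathcal C_i$ commute and satisfy $\langle\mathcal C_iX,X'\rangle=\langle\mathcal C_iX,\mathcal C_iX'\rangle=\langle X,\mathcal C_iX'\rangle$, so they are commuting orthogonal projections. On the kernel of their product, their average has norm at most $1-1/n$. This kernel contains $T-a\id$, whose squared norm is at most $a(1-a)$. Since $1-a\geq\e$, we obtain
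\begin{equation}
\Tr\rho^{\otimes n}G^2\leq a^2+\Big(1-\frac1n\Big)a(1-a)\leq a(1-2\eta).
\end{equation}
The Cauchy--Schwarz inequality for the spectral distribution of $G$ in the state $\rho^{\otimes n}$ now yields
\begin{equation}
\Tr\Big[\rho^{\otimes n}\frac G{G+\eta}\Big]\geq\frac{a^2}{\Tr\rho^{\otimes n}G(G+\eta)}\geq\frac a{1-\eta}=1-\e\,.
\end{equation}
The last claim holds because $G/(G+\eta)$ is a test bounded above by $G/\eta$.
\end{proof}

By Schur--Weyl duality, $\HH^{\otimes n}\simeq\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, and the permutation-invariant operators are those of the form $G=\bigoplus_\lambda G_\lambda\otimes\id_{\mathcal V_\lambda}$. Let $N_n\coloneqq\sum_\lambda\dim\mathcal U_\lambda$. The next lemma uses the determinant maximisation of Kiefer and Wolfowitz~\cite{KW}. A universal observable for the first-order problem was constructed by different means in~\cite{BL}.

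\begin{lemma}[Common majorant]\label{lem:majorant}
There is an operator $G_*\geq0$ with $h(G_*)\leq1$ such that $G\leq N_n\,h(G)\,G_*$ for every permutation-invariant $G\geq0$. Moreover,
\begin{equation}\label{eq:count}
\log N_n\leq\frac12\Big(1+\frac1m\Big)\,\ell(n,m^2)+\min\{\sqrt n,m\}\log e\,.
\end{equation}
\end{lemma}

\begin{proof}
The permutation-invariant operators $G\geq0$ with $h(G)\leq1$ form a convex set that contains $\id$. It is compact because $h(G)\geq c_\tau^n\Tr G$. Associate with $G$ the $N_n\times N_n$ matrix $\hat G\coloneqq\bigoplus_\lambda G_\lambda$, and let $G_*$ maximise $\det\hat G$ on this set. Then $\hat G_*$ is invertible. For every $G$ in the set,
\begin{equation}
0\geq\frac{\mathrm d}{\mathrm dt}\ln\det\big((1-t)\hat G_*+t\hat G\big)\Big|_{t=0}=\Tr\hat G_*^{-1/2}\hat G\,\hat G_*^{-1/2}-N_n\,.
\end{equation}
The norm of a positive matrix is at most its trace, so $G\leq N_nG_*$. The first claim follows by scaling.

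Next, Littlewood's identity $\sum_\lambda s_\lambda(x)=\prod_i(1-x_i)^{-1}\prod_{i<j}(1-x_ix_j)^{-1}$ for Schur polynomials~\cite{Macdonald}, evaluated at $x_1=\cdots=x_m=t\in(0,1)$, gives
\begin{equation}
N_nt^n\leq\sum_{n'\geq0}N_{n'}t^{n'}=(1+t)^m\,(1-t^2)^{-(m^2+m)/2}.
\end{equation}
Choosing $t^2=n/(n+m^2+m)$, we get $\log N_n\leq\frac12\ell(n,m^2+m)+mt\log e$. Here $mt\leq\min\{\sqrt n,m\}$. Finally, $\ell$ is increasing in both arguments and homogeneous of degree one, so $\ell(n,m^2+m)\leq(1+1/m)\,\ell(n,m^2)$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $b\coloneqq N_n/(c_\tau\eta)$. There is an operator $H\geq0$ with $h(H)\leq b$ such that
\begin{equation}\label{eq:H}
\Tr\Big[\rho^{\otimes n}\frac H{H+2^y}\Big]\geq1-\e\qquad\text{for all states $\rho$ and all } y\leq Y_n^\e(\rho).
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
\Delta_n^\e(\cS)\leq\log b\leq\frac12\Big(1+\frac1m\Big)\,\ell(n,m^2)+\min\{\sqrt n,m\}\log e+\log\frac{2n}{c_\tau\e}\,.
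\end{equation}
\end{prop}

\begin{proof}
Take $H\coloneqq b\,G_*$. Given $\rho$, let $T$ be an optimal test for $Y_n^\e(\rho)$. By averaging, we may assume that it is permutation invariant. The operator $G$ of Lemma~\ref{lem:repair} has $h(G)\leq2^{-y}/c_\tau$, so Lemma~\ref{lem:majorant} gives $G\leq\eta\,2^{-y}H$. As $t\mapsto t/(t+\eta)$ is operator monotone, $G/(G+\eta)\leq H/(H+2^y)$. This proves~\eqref{eq:H}.

Given $\RR$, take $y=\inf_{\rho\in\RR}Y_n^\e(\rho)$. The test $H/(H+2^y)\leq2^{-y}H$ is feasible for $Y_n^\e(\RR)$, so $Y_n^\e(\RR)\geq y-\log b$. Now apply~\eqref{eq:count}.
\end{proof}

\begin{rem}[Protocols that announce their yield]\label{rem:variable}
Let $\cS=\SEP$. Testing against the maximally mixed state shows that $Y_n^\e(\rho)\leq J\coloneqq\big\lceil2n\log d+\log\frac1{1-\e}\big\rceil$ for all $\rho$. Put $t\coloneqq2Jb/\e$, $T_j\coloneqq H/(H+t2^j)$ for $1\leq j\leq J$, and $T_{J+1}\coloneqq0$. Measure the POVM with elements $\id-T_1$ and $T_j-T_{j+1}$.
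\begin{itemize}
\item On outcome $T_j-T_{j+1}$, output the label $j$ and $\Phi_2^{\otimes j}$.
\item On outcome $\id-T_1$, output the label $0$ with probability $1-\e$. Otherwise output a uniformly random label $1\leq j\leq J$ and $(\id-\Phi_2^{\otimes j})/(4^j-1)$.
\end{itemize}
For a separable input, branch $j\geq1$ puts weight at most $b/(t2^j)=2^{-j}\e/(2J)$ on $\Phi_2^{\otimes j}$ and at least $\e/(2J)$ on its complement. Each branch is thus proportional to a separable isotropic state, and the channel is NE. By~\eqref{eq:H}, it delivers $\lfloor Y_n^\e(\rho)-\log t\rfloor$ ebits whenever this number is positive, and it always delivers $0$ ebits. Its loss is therefore at most $\log b+\log(4J/\e)$ for every $\rho$. The extra term does not affect the constant in Theorem~\ref{thm:sharp}.
\end{rem}

\section{Many states with the same closest separable state}\label{app:family}

For a single copy, the states with a prescribed closest separable state are described in~\cite{MI,FG}. We need a large set of such states for which the optimiser also persists under tensor powers.

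Fix an integer $k\geq6$ and let $d\geq k^k$. Put $s\coloneqq\lfloor d/k^k\rfloor$, and embed $(\C^k)^{\otimes k}\otimes\C^s$ into each party's space. We work on the resulting bipartite subspace, of dimension $m_0\coloneqq(k^ks)^2$, and extend all operators by zero outside it. The partial transpose $\Gamma$ is taken in a basis adapted to the embedding.

Let $P_{\rm sym}$ be the projector onto the symmetric subspace of $\C^k\otimes\C^k$, so that $P_{\rm sym}^\Gamma=(\id+k\Phi_k)/2>0$. Define
\begin{equation}
P\coloneqq P_{\rm sym}^{\otimes k}\otimes\id_{s^2},\qquad Q\coloneqq(\id-\Phi_k)^{\otimes k}\otimes\id_{s^2},\qquad\sigma\coloneqq\frac{P^\Gamma}{\Tr P}\,.
\end{equation}
The state $\sigma$ is separable, because $P_{\rm sym}$ is proportional to the average of $\psi\otimes\psi$ over pure states $\psi$. The projector $P$ is small and the projector $Q$ is large:
\begin{equation}\label{eq:ranks}
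\Tr P=2^{-k}\Big(1+\frac1k\Big)^km_0\leq e\,2^{-k}m_0,\qquad\Tr Q=\Big(1-\frac1{k^2}\Big)^km_0\geq\Big(1-\frac1k\Big)m_0 .
\end{equation}
Moreover, $P^\Gamma Q=2^{-k}Q$, so that $\sigma Q=qQ$ with $q\coloneqq2^{-k}/\Tr P\geq1/(em_0)$. Now set
\begin{equation}
V\coloneqq\big\{X=X^\dag:\ X=QXQ,\ \ X^\Gamma P=0\big\},\qquad B\coloneqq\big\{X\in V:\ \|X\|_\infty\leq1,\ \|X^\Gamma\|_\infty\leq1\big\},
\end{equation}
and for $X\in B$ define
\begin{equation}
L_X\coloneqq\frac{\id+P^\Gamma+X}2\,,\qquad\rho_X\coloneqq\sigma L_X\,.
\end{equation}
We write $\nu$ for the real dimension of $V$, and $F(\rho,\omega)\coloneqq\|\sqrt\rho\sqrt\omega\|_1$ for the fidelity.

\begin{prop}\label{prop:family}
The operators $\rho_X$, $X\in B$, form a convex set of states of dimension $\nu\geq(1-3/k)\,m_0^2$. Each $L_X$ commutes with $\sigma$, and for every $n$ and every PPT state $\omega$ on $n$ copies,
\begin{equation}\label{eq:witness}
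\Tr\omega L_X^{\otimes n}\leq1 .
\end{equation}
In particular, $\min_{\omega\in\SEP_n}D(\rho_X^{\otimes n}\|\omega)=nD(\rho_X\|\sigma)>0$. Furthermore,
\begin{equation}\label{eq:fidelity}
F(\rho_X,\rho_{X'})\leq\exp\Big(-\frac{\|X-X'\|_2^2}{400\,m_0}\Big)\qquad\forall\,X,X'\in B.
\end{equation}
\end{prop}

\begin{proof}
Inside the $m_0^2$-dimensional space of Hermitian operators, $V$ is the intersection of two subspaces of dimensions $(\Tr Q)^2$ and $(m_0-\Tr P)^2$. By~\eqref{eq:ranks},
\begin{equation}
\nu\geq(\Tr Q)^2+(m_0-\Tr P)^2-m_0^2\geq\Big(1-\frac2k-2e\,2^{-k}\Big)m_0^2\geq\Big(1-\frac3k\Big)m_0^2 .
\end{equation}

Let $X\in B$. It is supported inside an eigenspace of $\sigma$, so $L_X$ commutes with $\sigma$. Also $L_X\geq P^\Gamma/2>0$, whence $\rho_X\geq0$. The operator $L_X^\Gamma=(\id+P+X^\Gamma)/2$ acts as the identity on the range of $P$, and as $(\id+X^\Gamma)/2$ on its kernel. Therefore
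\begin{equation}
0\leq L_X^\Gamma\leq\id,\qquad\Tr\rho_X=\Tr\sigma^\Gamma L_X^\Gamma=\frac{\Tr PL_X^\Gamma}{\Tr P}=1 .
\end{equation}
Since $\rho_X=\rho_0+qX/2$, these states form a convex set of dimension $\nu$.

For PPT $\omega$ we get $\Tr\omega L_X^{\otimes n}=\Tr\omega^\Gamma(L_X^\Gamma)^{\otimes n}\leq1$, which is~\eqref{eq:witness}. Measuring $L_X^{\otimes n}$ and using data processing and Jensen's inequality, we recover the conclusion of Rains' criterion~\cite{Rains}:
\begin{equation}
D(\rho_X^{\otimes n}\|\omega)\geq\Tr\rho_X^{\otimes n}\log L_X^{\otimes n}-\log\Tr\omega L_X^{\otimes n}\geq nD(\rho_X\|\sigma).
\end{equation}
Equality holds for $\omega=\sigma^{\otimes n}$. The value is positive because $L_X$ differs from the identity on the range of $\Phi_k^{\otimes k}\otimes\id$.

It remains to prove~\eqref{eq:fidelity}. The states $\rho_X$ and $\rho_{X'}$ commute with $Q$ and agree on its kernel. On its range both are at most $2q$. Let $A$ and $A'$ be the square roots of their restrictions to that range. From $A^2-A'^2=A(A-A')+(A-A')A'$ we obtain $\frac q2\|X-X'\|_2\leq2\sqrt{2q}\,\|A-A'\|_2$. Hence
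\begin{equation}
F(\rho_X,\rho_{X'})^2\leq\Tr\sqrt{\rho_X}\sqrt{\rho_{X'}}=1-\frac12\|A-A'\|_2^2\leq\exp\Big(-\frac q{64}\|X-X'\|_2^2\Big).
\end{equation}
The first step is H\"older's inequality with exponents $4,2,4$, applied to $\rho_X^{1/4}\big(\rho_X^{1/4}\rho_{X'}^{1/4}\big)\rho_{X'}^{1/4}$. The claim follows from $q\geq1/(em_0)$ and $128e<400$.
\end{proof}

A dimension count would suffice if $n$ were sent to infinity first. To cover all $n\gg d^4$, we also need to know that $B$ is not thin.

\begin{lemma}[Packing]\label{lem:packing}
There is an absolute constant $c_3>0$ such that, for every integer $M\geq2$, one can find $X_1,\ldots,X_M\in B$ with
\begin{equation}
F(\rho_{X_i},\rho_{X_j})\leq\exp\big(-c_3M^{-2/\nu}\big)\qquad\forall\,i\neq j .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian vector in the space of Hermitian $m_0\times m_0$ matrices with the Hilbert--Schmidt inner product. This is a GUE matrix, so $\E\|Z\|_\infty\leq C_2\sqrt{m_0}$~\cite{AS}. The map $\Gamma$ is an isometry of this space, so $Z^\Gamma$ has the same law as $Z$.

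The orthogonal projection $Z_V$ of $Z$ onto $V$ is a standard Gaussian vector in $V$, and $\E[Z\,|\,Z_V]=Z_V$. By Jensen's inequality, $\E\max\{\|Z_V\|_\infty,\|Z_V^\Gamma\|_\infty\}\leq2C_2\sqrt{m_0}$. By Markov's inequality, $Z_V\in4C_2\sqrt{m_0}\,B$ with probability at least $1/2$. The Gaussian density is at most $(2\pi)^{-\nu/2}$, so
\begin{equation}
\operatorname{vol}B\geq\frac12\Big(\frac{2\pi}{16C_2^2m_0}\Big)^{\nu/2}.
\end{equation}

Take a maximal subset of $B$ whose pairwise Hilbert--Schmidt distances are at least $u$. The balls of radius $u$ around its points cover $B$, and each has volume at most $(2\pi eu^2/\nu)^{\nu/2}$. The subset therefore has at least
\begin{equation}
\frac12\Big(\frac{\nu}{16eC_2^2m_0u^2}\Big)^{\nu/2}\geq\Big(\frac{c_4m_0}{u^2}\Big)^{\nu/2}
\end{equation}
elements, where we used $\nu\geq m_0^2/2\geq2$. Choose $u^2=c_4m_0M^{-2/\nu}$ and apply~\eqref{eq:fidelity}.
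\end{proof}

\section{Proof of the sharp asymptotics}\label{app:proof}

The last ingredient shows that the type II errors of distinguishable states add up.

\begin{lemma}\label{lem:add}
Let $\omega_1,\ldots,\omega_M$ be states that commute with a state $\Sigma$ and satisfy $F(\omega_i,\omega_j)\leq\phi$ for $i\neq j$. Let $K>0$, and let $0\leq\tilde\omega_i\leq\omega_i$ be operators with $\tilde\omega_i\leq K\Sigma$ and $\Tr\tilde\omega_i\geq\e+\gamma$. Then every test $T$ with $\Tr\omega_iT\geq1-\e$ for all $i$ obeys
\begin{equation}
\Tr\Sigma T\geq\frac MK\Big(\gamma-2\sqrt{M\phi}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By the Barnum--Knill bound~\cite{BK}, there is a POVM $(E_i)_i$ whose errors $e_i\coloneqq\Tr\omega_i(\id-E_i)$ satisfy $\sum_ie_i\leq\sum_{i\neq j}F(\omega_i,\omega_j)\leq M^2\phi$. Pinching each $E_i$ with the spectral projectors of $\Sigma$ leaves $e_i$ unchanged, because the pinching fixes $\omega_i$. We may therefore assume that every $E_i$ commutes with $\Sigma$, and then
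\begin{equation}\label{eq:stack}
\sum_i\sqrt{E_i}\,\tilde\omega_i\sqrt{E_i}\leq K\sum_iE_i\Sigma=K\Sigma .
\end{equation}
It follows that
\begin{equation}
K\Tr\Sigma T\overset{\text{(i)}}\geq\sum_i\big(\Tr\tilde\omega_iT-2\sqrt{e_i}\big)\overset{\text{(ii)}}\geq M\Big(\gamma-2\sqrt{M\phi}\Big).
\end{equation}
Step~(i) combines~\eqref{eq:stack} with the gentle measurement lemma~\cite{Winter,ON}, which gives $\big\|\sqrt{E_i}\,\tilde\omega_i\sqrt{E_i}-\tilde\omega_i\big\|_1\leq2\sqrt{\Tr\tilde\omega_i(\id-E_i)}\leq2\sqrt{e_i}$. Step~(ii) uses $\Tr\tilde\omega_iT\geq\Tr\omega_iT-\Tr(\omega_i-\tilde\omega_i)\geq\gamma$ and the concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $x\coloneqq n/d^4$. Every step below applies both to separable and to PPT states.

\emph{Upper bound.} Apply Proposition~\ref{prop:upper} with $m=d^2$ and $c_\tau=d^{-2}$. With~\eqref{eq:ell}, it gives for $x\geq1$
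\begin{equation}
\Delta_n^\e(d)\leq\frac{d^4+d^2}2\log\big(e(1+x)\big)+d^2\log e+\log\frac{2xd^6}\e\,.
\end{equation}
This is at most $\big(\frac12+\zeta\big)d^4\log x$ once $d$ and $x$ are large enough.

\emph{Choice of the states.} For the lower bound, fix $k\geq6$, let $d\geq k^k$, and consider the family of Appendix~\ref{app:family}. Set
\begin{equation}
M\coloneqq\Big\lfloor\Big(\frac x{\ln^2x}\Big)^{\nu/2}\Big\rfloor ,
\end{equation}
with $x\geq e$ large enough that $x/\ln^2x\geq2$, so that $M\geq2$. Take $X_1,\ldots,X_M$ from Lemma~\ref{lem:packing}, and write
\begin{equation}
\omega_i\coloneqq\rho_{X_i}^{\otimes n},\qquad\mathsf L_i\coloneqq L_{X_i}^{\otimes n},\qquad\Sigma\coloneqq\sigma^{\otimes n}.
\end{equation}
Since $nM^{-2/\nu}\geq d^4\ln^2x$, the pairwise fidelities of the $\omega_i$ are at most $\phi\coloneqq\exp(-c_3d^4\ln^2x)$. On the other hand, $\ln M\leq d^4\ln x$ and $\ln(16/\gamma^2)=2\ln x+8\ln d+O_\e(1)$. Hence there is an $x_0$, depending only on $\e$, such that
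\begin{equation}\label{eq:small}
2\sqrt{M\phi}\leq\frac\gamma2\qquad\text{whenever } x\geq x_0 .
\end{equation}
Assume from now on that $x\geq x_0$.

\emph{State-aware yields.} Denote spectral projectors by braces. Let $K_i$ be the largest eigenvalue $t$ of $\mathsf L_i$ for which $\Tr\omega_i\{\mathsf L_i\geq t\}\geq1-\e-\gamma$, and put $\tilde\omega_i\coloneqq\omega_i\{\mathsf L_i\leq K_i\}$. Recall that $\omega_i=\Sigma\mathsf L_i$ with commuting factors. Together with the maximality of $K_i$, this gives
\begin{equation}\label{eq:truncation}
0\leq\tilde\omega_i\leq\omega_i,\qquad\tilde\omega_i\leq K_i\Sigma,\qquad\Tr\tilde\omega_i>\e+\gamma .
\end{equation}
Taking traces shows that $K_i>\e$. We also have $K_i\leq d^n$, because $\|L_X\|_\infty\leq\|L_X\|_2=\|L_X^\Gamma\|_2\leq d$.

The test $\{\mathsf L_i\geq K_i\}$ is bounded above by $\mathsf L_i/K_i$, so~\eqref{eq:witness} gives $h(\{\mathsf L_i\geq K_i\})\leq1/K_i$. By Lemma~\ref{lem:repair},
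\begin{equation}\label{eq:aware}
Y_n^\e(\rho_{X_i})\geq\log K_i-\log\frac{d^2}\eta\,.
\end{equation}

\emph{Universal yield.} The interval $(\e,d^n]$ is covered by at most $J'\coloneqq n\log d+\log\frac1\e+1$ intervals of the form $(K/2,K]$. Choose one that contains $K_i$ for at least $M/J'$ indices $i$, and let $\RR$ be the set of the corresponding states $\rho_{X_i}$. By~\eqref{eq:truncation}, Lemma~\ref{lem:add} applies to these indices with the common constant $K$. Since $\Sigma$ is separable, Eq.~\eqref{eq:small} shows that every test $T$ feasible for $Y_n^\e(\RR)$ satisfies
\begin{equation}
h(T)\geq\Tr\Sigma T\geq\frac{M\gamma}{2J'K}\,.
\end{equation}
We combine this with~\eqref{eq:aware} and $K_i>K/2$. The unknown constant $K$ cancels, leaving
\begin{equation}
\Delta_n^\e(d)\geq\min_{\rho\in\RR}Y_n^\e(\rho)-Y_n^\e(\RR)\geq\log M-\log\frac{4J'd^2}{\gamma\eta}\,.
\end{equation}

\emph{Conclusion.} The last logarithm is $O_\e(\log(nd))=O_\e(\log x+\log d)$. Proposition~\ref{prop:family} gives $\nu\geq(1-3/k)(d-k^k)^4$. Therefore
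\begin{equation}
\frac{\Delta_n^\e(d)}{d^4\log x}\geq\frac12\Big(1-\frac3k\Big)\Big(1-\frac{k^k}d\Big)^4\Big(1-\frac{2\ln\ln x}{\ln x}\Big)-O_\e\Big(\frac{\log d}{d^4}\Big).
\end{equation}
Choose $k\geq\max\{6,3/\zeta\}$. The right-hand side then exceeds $\frac12-\zeta$ as soon as $d$ and $x$ are larger than a constant that depends only on $\e$ and $\zeta$.
\end{proof}

\end{document}
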